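\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\title{On the Degrees of Freedom of Linear Codes for Asymmetric Gaussian Interference Channels with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In this paper, we show that the high-SNR optimality of linear feedback codes, such as the time-varying code of Truong and Yamamoto, can be lost when a symmetric interference channel is slightly perturbed. We consider $M$ users, constant real gains, and feedback from each receiver to its own transmitter. A code is called linear if its inputs are linear in Gaussian message points and past outputs, and each receiver decodes from its marginal posterior distribution. Such codes attain $M/2$ sum degrees of freedom (DoF) on every symmetric channel with an invertible gain matrix. Arbitrarily close to each of these channels, we construct one on which the best linear codes have between $\frac12\lfloor\sqrt M\rfloor$ and $\sqrt M$ sum DoF, while a two-step lattice code attains $M/2$. The upper bound allows any block length, any memory, and coefficients that depend on the power. We also prove that linear codes have strictly fewer than $M/2$ sum DoF on almost every channel with $M\ge5$. Finally, on almost every channel, the time-varying code with one message point per user and its interval decoder has symmetric DoF at most $\lfloor\sqrt M\rfloor/M$.
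\end{abstract}

\begin{IEEEkeywords}
Gaussian Interference Channel, Feedback, Linear Codes, Degrees of Freedom, Cauchy Matrices.
\end{IEEEkeywords}

\section{Introduction}
Linear feedback codes for Gaussian interference channels go back to Kramer \cite{kramer}. Suh and Tse \cite{suh} found the two-user symmetric capacity within one bit and observed that the Kramer code can be arbitrarily far from it. Truong and Yamamoto \cite{ty} then showed that the same scalar recursion, with better coefficients, attains the optimal generalized degrees of freedom under strong interference. They later extended the code to symmetric $M$-user channels \cite{tyM}, for which lattice codes had been used \cite{mtp}. Both papers conclude that marginal posterior distributions suffice for optimal coding on symmetric channels.

It is natural to ask whether the symmetry is needed. The benchmark is $M/2$ sum degrees of freedom (DoF). This is an upper bound for fully connected channels with feedback \cite{cj}, and real interference alignment attains it for almost all gains \cite{motahari}. Several results suggest that linear feedback codes could attain it too. Papailiopoulos, Suh and Dimakis \cite{psd} obtained $M/2$ for invertible gain matrices when every output is fed back to every transmitter. With the local feedback of \cite{ty}, Ntranos \emph{et al.} \cite{ntranos} obtained $3/2$ for three users. Geng, Kannan and Viswanath \cite{geng} treated three and four users in a full-duplex model, and conjectured from a count of equations that linear interaction achieves order $\sqrt M$. The converses for linear alignment without feedback \cite{bt}, \cite{lo} rely on limited channel diversity. They do not apply here, because feedback filters create diversity on a constant channel.

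In this paper, we prove three converses for local feedback. The code classes are defined in Section II.
\begin{itemize}
\item Arbitrarily close to every invertible symmetric channel, there is a channel on which linear codes have $\Theta(\sqrt M)$ sum DoF, although $M/2$ is achievable (Theorem 1 and Corollary 1).
\item For $M\ge5$ and almost all gains, linear codes have strictly fewer than $M/2$ sum DoF (Theorem 2).
\item For almost all gains, the recursion and decoder of \cite{ty} have symmetric DoF at most $\lfloor\sqrt M\rfloor/M$, however the coefficients are chosen (Theorem 3). For three users this is the DoF of time sharing.
\end{itemize}
We know of no earlier result that separates the DoF of linear local-feedback codes of unrestricted length from that of general codes on these channels.

The first two results start by bounding the sum rate by a closed-loop determinant, in the spirit of Elia \cite{elia}. The resulting matrix problem is a quantitative version of fractional minimal rank \cite{gw}. For Theorem 1, we use low displacement rank \cite{kkm} to copy near-zeros of the determinant along a geometric progression. Similar counts of exact zeros appear in Wronskian arguments for rational curves \cite{eh} and for subspace designs \cite{gk}.

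\section{Channel Model}
There are $M\ge2$ transmitter-receiver pairs. At time $n$, receiver $m$ observes
\[
Y_n^{(m)}=\sum_{k=1}^M H_{mk}X_n^{(k)}+Z_n^{(m)},
\]
where the noises are i.i.d.\ $\mathcal N(0,1)$. The real matrix $H$ is constant, invertible and known to all nodes, and we write $G:=H^{-1}$. The input $X_n^{(m)}$ is a function of message $m$ and $Y_1^{(m)},\dots,Y_{n-1}^{(m)}$, and has average power at most $P$. The sum DoF $d(H)$ is the limit superior, as $P\to\infty$, of the sum capacity divided by $\frac12\log P$. The symmetric channel of \cite{ty}, \cite{tyM} is
\[
H_a:=(1-a)I+a\mathbf 1\mathbf 1^T,
\]
which is invertible when $a\notin\{1,-1/(M-1)\}$.

A \emph{linear code} of length $N$ has input vectors
\begin{equation}\label{lin}
\mathbf X^{(m)}=F_m\mathbf W^{(m)}+L_m\mathbf Y^{(m)},\qquad \mathbb E\|\mathbf X^{(m)}\|^2\le NP.
\end{equation}
Here the vectors of message points $\mathbf W^{(m)}\sim\mathcal N(0,I_N)$ are independent, $F_m$ is any real $N\times N$ matrix, and $L_m$ is real and strictly lower triangular. The rate of user $m$ is the information in its marginal posterior distribution,
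\[
R_m:=\tfrac1N I(\mathbf W^{(m)};\mathbf Y^{(m)}).
\]
Let $R_{\rm lin}(H,P)$ be the supremum of $\sum_mR_m$ over all $N$ and all linear codes, and define
\[
d_{\rm lin}(H):=\limsup_{P\to\infty}\frac{R_{\rm lin}(H,P)}{\frac12\log P}.
\]
The supremum over $N$ is taken before the limit in $P$.

The rates $R_m$ are achievable with Gaussian outer codebooks. They also bound, as $N\to\infty$, the rates achievable by \eqref{lin} in the interval sense of \cite{ty}. Indeed, consider the event that a uniform message point lies in a decoded interval of length at most $e^{-NR}$. Its probability tends to one, but is at most $e^{-NR}$ under the product of the marginals, so data processing gives $R_m\ge R-o(1)$. Some restriction on the message points is necessary, since otherwise \eqref{lin} would contain every code without feedback.

A \emph{time-varying code} is the special case
\begin{equation}\label{tv}
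X_{n+1}^{(m)}=\frac{1}{\beta_n^{(m)}}\left(X_n^{(m)}-b_n^{(m)}Y_n^{(m)}\right),
\end{equation}
where the $X_1^{(m)}$ are independent centered Gaussians of positive variance. The real coefficients $b_n^{(m)}$ and $\beta_n^{(m)}\neq0$ are arbitrary, subject to $\limsup_N\frac1N\sum_{n\le N}\mathbb E(X_n^{(m)})^2\le P$. The sign modulations of \cite{ty}, \cite{tyM} can be absorbed in the coefficients. The decoder of \cite{ty} maps an interval for $X_{N+1}^{(m)}$ back to one for $X_1^{(m)}$, which multiplies its length by $\prod_{n\le N}|\beta_n^{(m)}|$. Accordingly, we define the symmetric rate of this code by
\begin{equation}\label{rsym}
R_{\rm sym}:=\min_m\ \liminf_{N\to\infty}\ -\frac1N\sum_{n=1}^N\log|\beta_n^{(m)}|.
\end{equation}

For comparison, we record what linear codes achieve on symmetric channels (cf.\ \cite{tyM}, \cite{mtp}).

{\bf Lemma 1:} If $H_a$ is invertible, then $d_{\rm lin}(H_a)\ge M/2$.
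\begin{IEEEproof}
Let $b_1=1/(1-a)$ and $b_2=1/(1+(M-1)a)$, so that $(I-b_2H_a)(I-b_1H_a)=0$. Send Gaussian symbols $X_1^{(m)}$ with variance proportional to $P$, and then $X_2^{(m)}=X_1^{(m)}-b_1Y_1^{(m)}$. Then $b_1Y_1^{(m)}+b_2Y_2^{(m)}$ equals $X_1^{(m)}$ plus a noise whose variance does not depend on $P$.
\end{IEEEproof}

\emph{Notations:} Logarithms are natural. The letter $c$ denotes positive constants that may change from line to line. They may depend on the channel, but never on $P$, $N$ or the code. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $[D,G]:=DG-GD$. The corank of a square matrix is the dimension of its kernel. For an $M\times M$ matrix $B$, we set $\hat B:=B\otimes I_N$. \emph{Block diagonal} refers to $M$ blocks of size $N\times N$. A block diagonal matrix commutes with $\hat D$ for every diagonal $D$.

\section{Two Coding Schemes for Nearly Symmetric Channels}
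In this section, we construct a family of channels and give a lattice code and a linear code for them.

\subsection{The Channels}
We say that an invertible complex matrix $C$ has \emph{displacement rank at most $\kappa$} if
\[
\rank(qC-DCD^{-1})\le\kappa
\]
for some invertible diagonal $D$ and some $q\ne0$ that is not a root of unity. In this case, let $E_k:=q^kD^{-k}CD^k-C$ for $k\in\mathbb Z$. We have $E_0=0$, $\rank E_1\le\kappa$ and $E_{k+1}-E_k=q^kD^{-k}E_1D^k$. Hence
\begin{equation}\label{shift}
q^kC=D^k(C+E_k)D^{-k},\qquad \rank E_k\le\kappa|k|.
\end{equation}

Now take $q=3+2\sqrt2$, a rational $\epsilon\in(0,1/M)$, and $p_m=1+m\epsilon$. Our channels are
\begin{equation}\label{family}
H=(\Delta+\gamma C)^{-1},\qquad C_{mk}=\frac{q-1}{qp_k-p_m},
\end{equation}
where $\gamma\neq0$ is rational and $\Delta$ is a rational diagonal matrix for which the inverse exists. Note that $C\to\mathbf 1\mathbf 1^T$ as $\epsilon\to0$. A bar will denote the automorphism $s+t\sqrt2\mapsto s-t\sqrt2$ of $\mathbb Q(\sqrt2)$, applied entrywise.

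{\bf Lemma 2:} The matrix $C$ in \eqref{family} satisfies $\bar C=C^T$ and $C\Omega C^T=\Xi$, where $\Omega$ and $\Xi$ are invertible diagonal matrices over $\mathbb Q(\sqrt2)$. Every principal submatrix of $C$ is invertible and has displacement rank at most one.
\begin{IEEEproof}
The first identity follows from $\bar q=1/q$. The second is the classical inversion formula for Cauchy matrices. To check it, let $f(x)=\prod_k(x-p_k)/(x-qp_k)$, and let $\omega_k\ne0$ be its residue at $qp_k$. The function $f(x)/((x-p_m)(x-p_l))$ is $O(x^{-2})$ at infinity, so its residues sum to zero:
\[
\sum_k\frac{\omega_k}{(qp_k-p_m)(qp_k-p_l)}=-\delta_{ml}f'(p_m).
\]
We can therefore take $\Omega=\diag(\omega_k)$ and $\Xi=-(q-1)^2\diag(f'(p_m))$. In particular, $C$ is invertible. With $D=\diag(p_m)$, we have $qCD-DC=(q-1)\mathbf 1\mathbf 1^T$, which has rank one. The same arguments apply to any subset of the $p_m$.
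\end{IEEEproof}

\subsection{Encoding}
The lattice code uses algebraic constellations, as in \cite{motahari}, \cite{eo}. Its transmitters decode integer coefficients and modulate them again, like the relays in \cite{sa}.

Fix a positive integer $\ell$. User $m$ holds a symbol $x_m=s_m+t_m\sqrt2$ with $s_m,t_m\in\{1,\dots,\ell\}$. Define
\[
y:=Hx,\qquad u:=Cy=\gamma^{-1}(x-\Delta y),\qquad x':=\Delta\Omega\bar u+\gamma\Xi\bar y .
\]
By Lemma 2, $C\Omega\bar u=C\Omega C^T\bar y=\Xi\bar y$. Hence $x'=(\Delta+\gamma C)\Omega\bar u$, that is,
\begin{equation}\label{second}
y':=Hx'=\Omega\bar u .
\end{equation}
The maps $x\mapsto y$ and $x\mapsto y'$ are $\mathbb Q$-linear. So there are positive integers $\nu$ and $c_1$, independent of $\ell$, such that every $y_m$ and $y'_m$ lies in
\[
\mathcal L:=\{(s+t\sqrt2)/\nu:\ s,t\in\mathbb Z,\ |s|,|t|\le c_1\ell\}.
\]
With a scale factor $\lambda$ chosen below, the encoder works as follows.
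\begin{itemize}
\item Step 1: Transmitter $m$ sends $\lambda x_m$.
\item Step 2: It estimates $y_m$ by the point of $\mathcal L$ nearest to $Y_1^{(m)}/\lambda$. From this estimate and $x_m$ it computes $u_m$ and $x'_m$, and sends $\lambda x'_m$.
\end{itemize}

\subsection{Decoding}
Receiver $m$ estimates $y_m$ and $y'_m$ by rounding $Y_1^{(m)}/\lambda$ and $Y_2^{(m)}/\lambda$ to $\mathcal L$. By \eqref{second}, it can then compute
\[
x_m=\Delta_{mm}y_m+\gamma\,\overline{(y'_m/\omega_m)} .
\]

{\bf Lemma 3:} Every channel \eqref{family} has $d(H)\ge M/2$.
\begin{IEEEproof}
Whatever the result of the rounding, both inputs are at most $c_2\lambda\ell$ in modulus for a constant $c_2$. Take $\lambda=\sqrt P/(c_2\ell)$. Since $|s+t\sqrt2|\,|s-t\sqrt2|\ge1$ for integers $(s,t)\ne(0,0)$, the minimum distance of $\lambda\mathcal L$ is at least $\sqrt P/(c\ell^2)$. For $\ell=\lfloor P^{1/4-\eta}\rfloor$ with $0<\eta<1/4$, the probability that any rounding fails therefore tends to zero as $P\to\infty$. Let the $x_m$ be independent and uniform. By Fano's inequality, each receiver obtains $(2-o(1))\log\ell$ nats about its symbol in two channel uses. Outer codes then achieve the rate $(1/4-\eta-o(1))\log P$ for every user, and $\eta$ is arbitrary.
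\end{IEEEproof}

\subsection{A Linear Code}
The second code is zero-forcing relaying \cite{rw}. The point to be proved is that the structured channels \eqref{family} support it.

{\bf Lemma 4:} Let $r=\lfloor\sqrt M\rfloor$, and fix $\epsilon$ and $\gamma$. For all $\Delta$ outside the zero set of a nonzero polynomial, the channel \eqref{family} has $d_{\rm lin}(H)\ge r/2$.
\begin{IEEEproof}
Suppose that, for some set $\mathcal S$ of $r$ users, the matrices $H_{\mathcal S,k}H_{k,\mathcal S}$, $1\le k\le r^2$, form a basis of the $r\times r$ matrices. Choose real $b_k$ with $\sum_kb_kH_{\mathcal S,k}H_{k,\mathcal S}=I_r$. At time 1, only the users in $\mathcal S$ send, with variance proportional to $P$. At time 2, each user $k\le r^2$ sends $b_kY_1^{(k)}$. Each receiver in $\mathcal S$ then sees its own symbol in noise of fixed variance, so $d_{\rm lin}(H)\ge r/2$. The basis condition is the nonvanishing of a rational function of $\Delta$. It thus suffices to satisfy it for one complex $\Delta$. We absorb $\gamma$ in $C$, write $A=-\Delta$, and first assume $M=r^2$.

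Let $C'$ be a principal submatrix of $C$ of order $M'$, and suppose that $C'-A'$ has corank at least $r$ for a diagonal $A'$. By \eqref{shift} and Lemma 2, $q^kC'-A'$ has corank at least $r-|k|$. The polynomial $\det(zC'-A')$ has degree $M'$ and vanishes at $q^k$ to order at least $r-|k|$. Since $\sum_{|k|<r}(r-|k|)=r^2$, we conclude that
\begin{equation}\label{full}
M'=M,\quad\text{and the zero at $z=1$ has order exactly $r$.}
\end{equation}

Let $\mathcal V\subset(\mathbb P^1)^M$ be the set of points $([s_m:t_m])_m$ at which $\diag(s)C-\diag(t)$ has corank at least $r$. This matrix maps the trivial bundle of rank $M$ to $\mathcal F=\bigoplus_m\mathcal O_m(1)$. By the Thom-Porteous formula \cite[Thm.~14.4]{fulton}, $\mathcal V$ is nonempty if the determinant of Chern classes $\det[\mathsf c_{r+j-i}(\mathcal F)]_{i,j=1}^r$ is nonzero. The $\mathsf c_i(\mathcal F)$ are the elementary symmetric functions of the hyperplane classes $h_1,\dots,h_M$, so this determinant is the Schur polynomial of the $r\times r$ square. Since $h_m^2=0$, it equals $h_1\cdots h_M$ times the number of standard Young tableaux of that shape. Hence $\mathcal V\ne\emptyset$.

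At a point of $\mathcal V$, kernel vectors vanish wherever $s_m=0$. Deleting those indices gives a principal submatrix as above, and \eqref{full} shows that no $s_m$ is zero. Thus $\mathcal V$ is a projective variety contained in $\mathbb C^M$, so it is finite.

Take $A_0\in\mathcal V$. By \eqref{full}, $\det(C-A_0-tA_0)$ vanishes to order exactly $r$ at $t=0$. Its coefficient of $t^r$ is a linear combination of the principal minors of $C-A_0$ of order $M-r$. So for some $\mathcal S$ of size $r$, the principal submatrix of $C-A_0$ on the complement of $\mathcal S$ is invertible. Let $\Psi(A)$ be the Schur complement of that submatrix in $C-A$. It is a regular map from a Zariski open subset of $\mathbb C^M$ to $\mathbb C^{r\times r}\cong\mathbb C^M$. Its fiber over zero contains $A_0$ and lies in $\mathcal V$. A nonempty finite fiber implies that $\Psi$ is dominant, and so is $A\mapsto\Psi(A)^{-1}=H_{\mathcal S,\mathcal S}$. The Jacobian of the latter map is therefore nonsingular somewhere. Its columns are $\partial H_{\mathcal S,\mathcal S}/\partial A_{kk}=H_{\mathcal S,k}H_{k,\mathcal S}$, which gives the basis condition.

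For $M>r^2$, choose the first $r^2$ entries of $\Delta$ as above for the leading principal submatrix of $C$, and call the resulting channel $H'$. As the other entries tend to infinity, $H\to H'\oplus0$. The basis condition is open, so it eventually holds.
\end{IEEEproof}

\section{New Upper Bounds for Linear Codes}
We first merge the encoder and the estimator of each user into a single matrix.

{\bf Lemma 5:} For each invertible $H$ there is a constant $c_0\ge1$ with the following property, where $\sigma:=c_0\sqrt{1+P}$. For every linear code there is a block diagonal $A$ such that $Q:=\hat G-A$ is invertible and
\begin{equation}\label{red}
\|Q^{-1}\|_F\le\sigma\sqrt N,\qquad N\sum_mR_m\le-\log|\det Q|+cN.
\end{equation}
\begin{IEEEproof}
Stack the vectors of all users, and let $F=\bigoplus F_m$ and $L=\bigoplus L_m$. Then $(\hat G-L)\mathbf Y=F\mathbf W+\hat G\mathbf Z$. By strict causality $\hat HL$ is nilpotent, so $\det(\hat G-L)=(\det G)^N$. With $T:=(\hat G-L)^{-1}$, the power constraint gives
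\begin{equation}\label{pow}
\|TF\|_F^2+\|T\hat G\|_F^2=\mathbb E\|\mathbf Y\|^2\le cN(1+P).
\end{equation}
Let $U_m\mathbf Y^{(m)}$ be the MMSE estimate of $\mathbf W^{(m)}$ from $\mathbf Y^{(m)}$, with error covariance $\Sigma_m$. Since $T\hat G$ is invertible, $(\mathbf W,\mathbf Y)$ is nondegenerate and $\Sigma_m\succ0$. Put $U=\bigoplus U_m$ and $\Sigma=\bigoplus\Sigma_m$, so that $N\sum_mR_m=-\log\det\Sigma^{1/2}$. The normalized error is
\[
\Sigma^{-1/2}(\mathbf W-U\mathbf Y)=V_1\mathbf W-V_2\mathbf Z,\qquad
V_1:=\Sigma^{-1/2}(I-UTF),\quad V_2:=\Sigma^{-1/2}UT\hat G .
\]
Its covariance $V_1V_1^T+V_2V_2^T$ has $M$ diagonal blocks equal to $I_N$, and hence has norm at most $M$. Thus $\|V_1\|,\|V_2\|\le\sqrt M$.

Define $\Lambda:=I+2\sqrt M\,\Sigma^{1/2}$ and $A:=L+F\Lambda^{-1}U$, which is block diagonal. We have
\[
\Lambda-UTF=\Sigma^{1/2}V_3,\qquad V_3:=2\sqrt M\,I+V_1,
\]
and the singular values of $V_3$ lie in $[\sqrt M,3\sqrt M]$. The matrix determinant lemma and the Woodbury identity give
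\[
\det Q=(\det G)^N\,\frac{\det\Sigma^{1/2}\det V_3}{\det\Lambda},\qquad
Q^{-1}=\left(T\hat G+TFV_3^{-1}V_2\right)\hat H .
\]
Since $\det\Lambda\ge1$, the first formula gives the rate bound in \eqref{red}. Since $\|V_3^{-1}V_2\|\le1$, the second formula and \eqref{pow} give the norm bound.
\end{IEEEproof}

{\bf Theorem 1:} Suppose that $H^{-1}=\Delta+C$, where $\Delta$ is diagonal and $C$ is invertible with displacement rank at most $\kappa\in\{1,\dots,M\}$, in the sense of Section III-A. Let $r=\lfloor\sqrt{M/\kappa}\rfloor$. Then, for all $P>0$,
\begin{equation}\label{main}
R_{\rm lin}(H,P)\le\frac{M+\kappa r(r+1)}{2r+1}\cdot\frac12\log(1+P)+c .
\end{equation}
In particular, $d_{\rm lin}(H)\le\sqrt{\kappa M}$.
\begin{IEEEproof}
Take $Q$ from Lemma 5 and absorb $\hat\Delta$ in $A$, so that $Q=\hat C-A$ with $A$ block diagonal. Consider the polynomial
\[
\phi(z):=\det(z\hat C-A)=(\det C)^N\prod_{j=1}^{MN}(z-\lambda_j).
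\]
We bound $\phi$ from both sides near the distinct points $q^k$, $|k|\le r$.

Let $|z-1|=1/\sigma$. Since $A$ commutes with $\hat D$, \eqref{shift} gives
\[
\phi(q^kz)=\det(z\hat C+z\hat E_k-A)=\det(I+B_1+B_2)\det Q,
\]
where $B_1=(z-1)\hat CQ^{-1}$ and $B_2=z\hat E_kQ^{-1}$. By \eqref{shift} and \eqref{red},
\[
\|B_1\|_F\le c\sqrt N,\qquad \|I+B_1+B_2\|_F\le c\sigma\sqrt N,\qquad \rank B_2\le\rho:=\kappa|k|N\le MN.
\]
Write $s_1\ge s_2\ge\cdots$ for singular values. If $k\ne0$, then $\rho\ge N$, and the AM-GM inequality bounds the product of the $\rho$ largest singular values of $I+B_1+B_2$ by $(c\sigma)^\rho$. For the others, Weyl's inequality gives $s_{\rho+j}(I+B_1+B_2)\le1+s_j(B_1)$. Their product is at most $\exp(\sqrt{MN}\,\|B_1\|_F)\le e^{cN}$. Therefore, for all $|k|\le r$,
\begin{equation}\label{up}
\log|\phi(q^kz)|\le\log|\det Q|+\kappa|k|N\log\sigma+cN .
\end{equation}

Let $\langle\cdot\rangle$ denote the average over the circle $|z-1|=1/\sigma$. By Jensen's formula,
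\[
\langle\log|q^kz-\lambda_j|\rangle=\log\max\left\{|q^k-\lambda_j|,\ |q|^k/\sigma\right\}.
\]
For each $j$, use the second term of the maximum at a point $q^k$ nearest to $\lambda_j$. At the other $2r$ points use the first term, which is at least half the minimum distance between the points. Summing over $k$ and $j$, we obtain
\begin{equation}\label{low}
\sum_{k=-r}^r\langle\log|\phi(q^kz)|\rangle\ge-MN\log\sigma-cN .
\end{equation}
From \eqref{up} and \eqref{low},
\[
-(2r+1)\log|\det Q|\le\big(M+\kappa r(r+1)\big)N\log\sigma+cN,
\]
and \eqref{red} gives \eqref{main}. Finally, $x=\sqrt{M/\kappa}$ satisfies $(x-r)(x-r-1)\le0$. Hence the coefficient in \eqref{main} is at most $\kappa x=\sqrt{\kappa M}$.
\end{IEEEproof}

{\bf Corollary 1:} Let $H_a$ be invertible. Every neighborhood of $H_a$ contains a matrix $H$ with entries in $\mathbb Q(\sqrt2)$ such that
\[
\tfrac12\lfloor\sqrt M\rfloor\le d_{\rm lin}(H)\le\sqrt M,\qquad d(H)\ge M/2 .
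\]
\begin{IEEEproof}
The inverse of $H_a$ has the form $\alpha I+\gamma_0\mathbf 1\mathbf 1^T$. In \eqref{family}, take $\gamma$ close to $\gamma_0$ and $\epsilon$ small. Then take a rational $\Delta$ close to $\alpha I$ and outside the exceptional set of Lemma 4. The three bounds follow from Lemmas 2--4 and Theorem 1 with $\kappa=1$.
\end{IEEEproof}

\emph{Remark 1:} The condition on $q$ cannot be dropped. If we put $q=-1$ in \eqref{family}, then $C$ is symmetric and $C\Omega C=\Xi$. The two-step code then works without conjugation or rounding, and becomes a linear code with $M/2$ DoF. For $q=3+2\sqrt2$, conjugation is what turns $C$ into $C^T$, and it is linear only over $\mathbb Q$.

The channels of Corollary 1 form a null set. We next turn to almost all channels. Part (a) of the following lemma is a rectangular form of the Ledermann bound in factor analysis \cite{ledermann}.

{\bf Lemma 6:} Almost every real $M\times M$ matrix $G$ has the following properties.
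\begin{itemize}
\item[(a)] Let $A$ be complex and diagonal, and let $\mathcal I,\mathcal J\subset\{1,\dots,M\}$. If the right and left kernels of the submatrix $(G-A)_{\mathcal I,\mathcal J}$ have dimensions $k$ and $k'$, then $kk'\le|\mathcal I\cap\mathcal J|$.
\item[(b)] With $D_0=\diag(1,\dots,M)$, the matrix $\Gamma:=[D_0,G]$ is invertible. If $M\ge5$, the matrices $\Gamma^{-1}[D,G]$, with $D$ diagonal, generate the algebra $\mathbb C^{M\times M}$.
\end{itemize}
\begin{IEEEproof}
(a) Matrices of the given size with these kernel dimensions have codimension $kk'$, and $A$ contributes only $|\mathcal I\cap\mathcal J|$ parameters. So the exceptions lie in finitely many proper algebraic subsets.

(b) As $G$ varies, $\Gamma$ ranges over all matrices with zero diagonal, so it is almost always invertible. Suppose that (a) holds and the generated algebra is proper. By Burnside's theorem, there is a subspace $0\ne\mathcal W\ne\mathbb C^M$ with $[D,G]\mathcal W\subset\Gamma\mathcal W$ for all diagonal $D$. Let $\mathcal U=\{u:u^T\Gamma\mathcal W=0\}$, which has dimension $M-\dim\mathcal W$. Taking for $D$ the $m$-th coordinate projection gives
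\[
u_m(Gv)_m=(G^Tu)_mv_m\qquad(u\in\mathcal U,\ v\in\mathcal W).
\]
Let $\mathcal I$ and $\mathcal J$ be the sets of coordinates that do not vanish identically on $\mathcal U$ and on $\mathcal W$, respectively. For $m\in\mathcal I\setminus\mathcal J$ we get $(Gv)_m=0$, and for $m\in\mathcal J\setminus\mathcal I$ we get $(G^Tu)_m=0$. For $m\in\mathcal I\cap\mathcal J$ there is a number $A_{mm}$ such that $(Gv)_m=A_{mm}v_m$ and $(G^Tu)_m=A_{mm}u_m$ for all $u$ and $v$.

Hence $\mathcal W$ and $\mathcal U$ embed in the right and left kernels of $(G-A)_{\mathcal I,\mathcal J}$. So $k,k'\ge1$ and $k+k'\ge M$. Moreover, $|k-k'|=\big||\mathcal I|-|\mathcal J|\big|\le M-|\mathcal I\cap\mathcal J|$. By (a),
\[
kk'+|k-k'|\le M\le k+k' .
\]
It follows that $kk'\le2\min(k,k')$. Thus $k,k'\le2$ and $M\le4$.
\end{IEEEproof}

{\bf Theorem 2:} If $M\ge5$, then $d_{\rm lin}(H)<M/2$ for almost every $H$.
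\begin{IEEEproof}
As in \cite{bt}, \cite{lo}, the idea is that nearly optimal codes produce a nearly invariant subspace. Inversion preserves null sets, so we may assume that $G=H^{-1}$ satisfies Lemma 6 and $G_{12}\ne0$.

Suppose that $d_{\rm lin}(H)\ge M/2$. Take a sequence of codes with $P\to\infty$ and sum rates at least $(M/2-o(1))\log\sigma$. By running each code twice, we may assume that $h:=MN/2$ is an integer. Let $Q$ be given by Lemma 5, with singular values $t_1\le\dots\le t_{2h}$. All asymptotic notation refers to this sequence.

\emph{Step 1: the singular values of $Q$.} The matrix $Q$ is within $t_{h+1}$, in operator norm, of a matrix of rank $h-1$. Hence $\hat\Gamma=[\hat D_0,Q]$ is within $2\|D_0\|t_{h+1}$ of a singular matrix, which gives $t_{h+1}\ge1/c$. By \eqref{red},
\[
\sum_{j\le h}\log(\sigma t_j)+\sum_{j>h}\log t_j=h\log\sigma+\log|\det Q|\le o(N\log\sigma).
\]
The negative terms on the left sum to at least $-cN$, because $\sum_j(\sigma t_j)^{-2}\le N$ and $t_{h+1}\ge1/c$. So the positive terms sum to at most $\delta^2N\log\sigma$ for some positive $\delta\to0$. With at most $\delta N$ exceptions, we therefore have
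\begin{equation}\label{sv}
t_j\le\sigma^{\delta-1}\quad(j\le h),\qquad t_j\le\sigma^{\delta}\quad(j>h).
\end{equation}

Call a sequence of matrices \emph{tame} if it is the sum of one of rank $o(N)$ and one of norm at most $\sigma^{o(1)}$. Call it \emph{small} if the same holds with norm at most $\sigma^{-1+o(1)}$. A finite sum of small sequences is small, and so is the product of a tame and a small sequence in either order.

Let $\Pi$ and $\Pi'$ be the orthogonal projections onto the spans of the right and left singular vectors for $t_1,\dots,t_h$. By \eqref{sv}, $Q$ is tame and $Q\Pi=\Pi'Q$ is small. Hence, for every fixed diagonal $D$,
\begin{equation}\label{corner}
\Pi'[\hat D,\hat G]\Pi=\Pi'\hat DQ\Pi-\Pi'Q\hat D\Pi\quad\text{is small.}
\end{equation}

\emph{Step 2: inverting $\hat\Gamma$.} Define
\[
\Gamma_1=\Pi'\hat\Gamma\Pi,\qquad\Gamma_2=(I-\Pi')\hat\Gamma\Pi,\qquad\Gamma_3=(I-\Pi)\hat\Gamma^{-1}(I-\Pi').
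\]
We show that $\Gamma_3$ is small. By \eqref{corner}, $\Gamma_1$ is small, and so is $\Gamma_3\Gamma_2=-(I-\Pi)\hat\Gamma^{-1}\Gamma_1$. On a subspace of codimension $o(N)$ in the range of $\Pi$, we have $\|\Gamma_1v\|\le o(1)\|v\|$, and hence $\|\Gamma_2v\|\ge\|v\|/c$. The image of this subspace under $\Gamma_2$ has codimension $o(N)$ in the range of $I-\Pi'$, since both ranges have dimension $h$. Let $\Gamma_4$ invert $\Gamma_2$ on this image and vanish on its orthogonal complement. Then $\|\Gamma_4\|\le c$, and $\Gamma_2\Gamma_4-(I-\Pi')$ has rank $o(N)$. Thus $\Gamma_3$ differs from the small sequence $\Gamma_3\Gamma_2\Gamma_4$ by a matrix of rank $o(N)$.

\emph{Step 3: the contradiction.} Let $\mathcal A$ be the set of $B\in\mathbb C^{M\times M}$ for which $(I-\Pi)\hat B\Pi$ is small. It is an algebra, as one sees by inserting $\Pi+(I-\Pi)$ between two factors. It contains every $\Gamma^{-1}[D,G]$, because
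\[
(I-\Pi)\hat\Gamma^{-1}[\hat D,\hat G]\Pi=(I-\Pi)\hat\Gamma^{-1}\,\Pi'[\hat D,\hat G]\Pi+\Gamma_3[\hat D,\hat G]\Pi .
\]
By Lemma 6(b), $\mathcal A=\mathbb C^{M\times M}$. So $Q\hat B\Pi=Q\Pi\hat B\Pi+Q(I-\Pi)\hat B\Pi$ is small for every fixed $B$. Let $e_{ml}$ be the matrix units. The $(1,2)$ block of $Q$ is $G_{12}I_N$, so
\[
G_{12}\Pi=\sum_{l=1}^M\hat e_{l1}\,Q\,\hat e_{2l}\,\Pi
\]
is small. This is impossible, since $\Pi$ has $MN/2$ singular values equal to one.
\end{IEEEproof}

For the time-varying code, the square-root bound holds on almost every channel.

{\bf Theorem 3:} Let $r=\lfloor\sqrt M\rfloor$. For almost every $H$ there is a constant $c$ such that, for all $P>0$, the rate \eqref{rsym} of every time-varying code \eqref{tv} satisfies
\[
R_{\rm sym}\le\frac rM\cdot\frac12\log(1+P)+c .
\]
\begin{IEEEproof}
Assume that $H$ itself satisfies Lemma 6(a). We first show that, for every real diagonal $B$ and every $\eta\in(0,1]$, some real $E$ with $\|E\|\le1$ satisfies
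\begin{equation}\label{pert}
|\det(I-B(H+\eta E))|\ge\eta^r/c .
\end{equation}
For $\theta\in[-\pi/2,\pi/2]^M$, consider the polynomial in the entries of $E$ given by
\[
f_\theta(E)=\det\big(\diag(\cos\theta_m)-\diag(\sin\theta_m)(H+E)\big).
\]
It is a nonzero multiple of the principal minor of $\diag(\cot\theta_m)-H-E$ on the set $\{m:\theta_m\ne0\}$, where the empty minor is one. At $E=0$ this submatrix has corank at most $r$, by Lemma 6(a). So $f_\theta$ has a nonzero coefficient of degree at most $r$. By compactness, one such coefficient has modulus at least $1/c$, uniformly in $\theta$. All norms on the polynomials of degree at most $M$ are equivalent, so $\max_{\|E\|\le1}|f_\theta(\eta E)|\ge\eta^r/c$. For $B=\diag(\tan\theta_m)$, the left side of \eqref{pert} is at least $|f_\theta(\eta E)|$. This proves \eqref{pert}.

Let $K_n$ be the covariance matrix of the inputs at time $n$, and let $B_n$ and $\beta_n$ be the diagonal matrices of coefficients in \eqref{tv}. Put $\eta_n=(1+\tr K_n)^{-1/2}$, choose $E$ by \eqref{pert} for $B_n$ and $\eta_n$, and let $V=I-B_n(H+\eta_nE)$. Since $\eta_n^2EK_nE^T\preceq I$,
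\begin{align*}
\beta_nK_{n+1}\beta_n&=(I-B_nH)K_n(I-B_nH)^T+B_n^2\\
&\succeq(I-B_nH)K_n(I-B_nH)^T+\eta_n^2B_nEK_nE^TB_n\ \succeq\ \tfrac12VK_nV^T .
\end{align*}
In particular, $K_n\succ0$ for all $n$ by induction. Taking logarithms of determinants and summing over $n$, we obtain
\[
-\sum_{n=1}^N\log|\det\beta_n|\le\frac r2\sum_{n=1}^N\log(1+\tr K_n)+\frac12\log\frac{\det K_{N+1}}{\det K_1}+cN .
\]
The power constraint gives $\tr K_{N+1}=O(N)$, so the second term on the right is at most $O(\log N)$. By concavity, the first term is at most $\frac r2N\log(1+MP+o(1))$. Dividing by $N$ yields $MR_{\rm sym}\le\frac r2\log(1+MP)+c$.
\end{IEEEproof}

\emph{Remark 2:} On almost every channel, general codes give every user $1/2$ DoF \cite{motahari}. Theorem 3 therefore shows that the time-varying code is almost always suboptimal when $M=3$ or $M\ge5$.

\section{Numerical Evaluation}
The following table evaluates the bounds on the sum DoF.
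\begin{center}
\begin{tabular}{l|cccc}
Number of users $M$ & 5 & 9 & 16 & 100\\ \hline
Linear codes on invertible $H_a$, at least (Lemma 1) & 2.5 & 4.5 & 8 & 50\\
Lattice code on the channels of Corollary 1 (Lemma 3) & 2.5 & 4.5 & 8 & 50\\
Linear codes on the same channels, at most (Theorem 1) & 2.2 & 3 & 4 & 10\\
Linear codes on the same channels, at least (Lemma 4) & 1 & 1.5 & 2 & 5
\end{tabular}
\end{center}
These are limits for a fixed channel. The constant in \eqref{main} depends on $H$, so a smaller perturbation of $H_a$ may need a higher SNR before the loss appears.

\section{Conclusion}
The high-SNR optimality of linear feedback codes on symmetric channels does not extend to general channels. An arbitrarily small perturbation can reduce their sum DoF from $M/2$ to order $\sqrt M$ while $M/2$ remains achievable. With five or more users, they lose some DoF on almost every channel. Theorem 2 does not give the size of this loss, and we have not determined whether $d_{\rm lin}(H)=O(\sqrt M)$ for almost every $H$.

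\end{document}
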